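\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Impartial Representative Arm Identification:\\ The cost of drawing cluster representatives uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In representative arm identification (RAI), the $N$ arms of a bandit are split by rank into clusters, and the learner must return a prescribed number of arms from each. Existing algorithms return the arms that are easiest to classify. We ask what it costs to return a uniformly random sample of each cluster, up to total variation distance $\delta$. For instances whose means are at least $\gamma$ apart, we determine the minimax sample complexity up to factors polylogarithmic in $N$ and $1/\gamma$. The result holds for every $\delta\le10^{-4}$ and every RAI task whose sampled clusters each have at most $N/2$ arms. The cost can be linear in $1/\delta$. With evenly spaced means in $[0,1]$, finding some arm in the top half takes $\mathrm{polylog}(N/\delta)$ pulls, but a uniformly random one takes $\tilde\Theta(\min\{1/\delta,\,N\ln(1/\delta)\})$. Our algorithm draws its lottery tickets before it sees any reward. We also show that on individual instances, as $\delta\to0$, drawing tickets in advance costs a worst-case factor $\Theta(N/\ln N)$ for the top-half task.
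\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) \cite{LS}, a learner repeatedly pulls one of several arms and observes a noisy reward. In fixed confidence pure exploration, it must answer a question about the mean rewards, with error probability at most $\delta$, in as few pulls as possible. Standard questions ask for the best arm or the top $K$ arms \cite{KCG}, or for a coarse ranking \cite{Kat}.

These tasks can be made much cheaper by accepting several answers, for example any $M$ of the top $K$ arms \cite{CK,RLS}. Degenne and Koolen \cite{DK} showed that the cost as $\delta\to0$ is then that of the easiest correct answer; see \cite{WY} for recent work on multiple answers. Gharat, Yadav, Karamchandani and Nair \cite{RAI} unified many such tasks as representative arm identification (RAI), where the arms are divided by rank into clusters and $r_i$ arms are wanted from cluster $i$.

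Their algorithms save pulls by returning the arms farthest from the cluster boundaries. Such arms need not be typical of their clusters. A crowdsourcing platform that hires from each skill tier in this way will almost never hire a qualified worker near the edge of a tier. An analyst who studies a few of the well-rated movies will get a biased sample of them. We therefore ask how many pulls are needed to make the representatives a \emph{stratified random sample}, and we call an algorithm that does so \emph{impartial}.

Passing from finding a solution to sampling one is a classical step in complexity theory \cite{JVV}, and it has been used as a notion of fairness in near neighbor search \cite{HM}. To our knowledge it has not been studied for RAI or for $M$ out of the top $K$. The only existing solution we know of is to classify every arm and then draw lots.

We give a lower bound and an algorithm that match up to logarithmic factors. These factors do not involve $\delta$. The sample complexity has two terms: one pays for polling enough different arms to locate the boundaries, and the other for overcoming the noise near them. Both can grow like $1/\delta$ over a long range of $\delta$, which an analysis of the limit $\delta\to0$ does not detect. The reason is that rank accuracy $\epsilon N$ costs about $\epsilon^{-2}$ pulls, and an impartial learner needs this accuracy with probability about $\epsilon$, for every $\epsilon$ down to $\delta$. A similar inverse-linear cost is known for linear Bernoulli factories \cite{Hub}. Finally, for one arm from the top half, we determine how much can be lost on individual instances when the lottery must be drawn before the data are seen.

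\section{Problem Formulation}

We use the model of \cite{RAI}. There are $N$ arms with unknown means $\mu_j$ and $\frac12$-subGaussian rewards, meaning $\E e^{z(X-\mu_j)}\le e^{z^2/8}$ for all real $z$. A \emph{Gaussian} instance has normal rewards of variance $1/4$. Rank $1$ goes to the largest mean. Given cluster sizes $c=(c_1,\dots,c_m)$ with sum $N$, put $b_i=c_1+\dots+c_i$ and $b_0=0$. Cluster $i$ consists of the arms with ranks in $(b_{i-1},b_i]$. Arms in different clusters have different means, and ties within a cluster are ranked in a fixed way.

Given $r=(r_1,\dots,r_m)$, a \emph{correct answer} is a tuple $(O_1,\dots,O_m)$ in which $O_i$ is a set of $r_i$ arms from cluster $i$. An algorithm is $\delta$-PC if it returns an incorrect answer with probability at most $\delta$ on every instance. We write $T$ for its number of pulls.

\begin{definition}
(Impartiality): An algorithm is \emph{$\delta$-impartial} if, on every instance, the law of its output is within total variation distance $\delta$ of the uniform law on correct answers. Failing to stop counts as an incorrect output.
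\end{definition}

A $\delta$-impartial algorithm is $\delta$-PC. When the correct answer is unique, impartiality asks only that it be returned with probability at least $1-\delta$.

Cluster $i$ is \emph{requested} if $r_i>0$. We assume that some cluster is requested, that each requested cluster has $c_i\le N/2$, and that $\delta\le10^{-4}$. An instance is \emph{$\gamma$-spaced} if any two means differ by at least $\gamma>0$. We measure cost on these instances, although algorithms must be impartial on all instances. We put $L=\ln(1/\delta)$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

\section{Lower Bound}

The bound depends on $(c,r)$ through $N$ and two further numbers.

\begin{definition}
(Sampling Rate and Depth): The \emph{sampling rate} of cluster $i$ is $\rho_i=r_i/c_i$, and its \emph{depth} is $v_i=\min\{b_i,\,N-b_{i-1}\}$. Put
$$R=\sum_i\rho_i,\qquad W=\sum_i\rho_i\sqrt{v_i}.$$
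\end{definition}

The depth is the length of the shortest initial or final segment of the ranking that contains the cluster. We call the cluster \emph{upper} if $v_i=b_i$, and \emph{lower} otherwise. Negating all rewards turns lower clusters into upper ones.

Roughly, $R$ is the expected number of representatives adjacent to a boundary. A poll of half the arms locates cluster $i$ only to within about $\sqrt{v_i}$ ranks, so $W$ is roughly the expected number of representatives that such a poll cannot place.

\begin{definition}
(Polling Cost and Noise Cost): Put
$$\Phi=N\min\Bigl\{1,\;W\sqrt L,\;\frac{W^2}{\delta}\Bigr\},\qquad
\Psi=\frac{R}{\gamma^2}\min\Bigl\{L,\;\frac R\delta\Bigr\}.$$
\end{definition}

\begin{theorem}\label{thm:lower}
Let an algorithm be $\delta$-impartial on Gaussian instances. For every $\gamma>0$, the supremum $T_{\max}$ of $\E[T]$ over $\gamma$-spaced Gaussian instances satisfies
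$$T_{\max}\gtrsim\frac{\Phi+\Psi}{\ln^2N}.$$
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The term $\Phi$ comes from counting the \emph{distinct} arms pulled, so it persists when rewards are noiseless. The term $\Psi$ is already forced by randomly relabelled means that form an arithmetic progression.

As an example, consider one arm from the top half, so that $c=(N/2,N/2)$ and $r=(1,0)$. Then $R=W^2=2/N$, and
\begin{equation}\label{eq:half}
\Phi\asymp\min\Bigl\{\frac1\delta,\sqrt{NL},N\Bigr\},\qquad
\Psi\asymp\frac1{(N\gamma)^2}\min\Bigl\{\frac1\delta,NL\Bigr\}.
\end{equation}
The polling cost grows like $1/\delta$ until $\delta$ is about $N^{-1/2}$. It then grows like the square root of $\ln(1/\delta)$ until it reaches $N$.

\section{Algorithms}

Our algorithm puts the arms in a random order and tries to return the first $r_i$ members of each cluster $i$, as in min-wise sampling \cite{Bro}. Membership is decided by a rank estimator that polls only some of the arms.

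All rewards are stored and reused. For a \emph{level} $h\ge0$, let $\hat\mu_j(h)$ be the mean of the first $4^h$ rewards of arm $j$, and put
$$\Lambda_h=\ln\frac{100N^9(h+1)^2}{\delta},\qquad \epsilon_h=2^{-h}\sqrt{\Lambda_h}.$$
Arms $j$ and $k$ \emph{separate} at the first level $h$ with $|\hat\mu_j(h)-\hat\mu_k(h)|>2\epsilon_h$. To \emph{compare them up to level $h$} is to run through levels $0,\dots,h$, stopping early if they separate.

\medskip\noindent{\bf Random Scan Algorithm for RAI}

Algorithm~\ref{alg:scan} treats each requested cluster as follows.
\begin{itemize}
\item Rewards are negated if the cluster is lower, so that its ranks are $B_i=\{v_i-c_i+1,\dots,v_i\}$.
\item The rank of each candidate is estimated to accuracy $t=N,N/2,\dots$ until its membership is clear.
\item A candidate is dropped if it is still undecided when $t$ reaches the tolerance
$$\tau_i=\max\Bigl\{\frac14,\ \frac{\delta}{16}\Bigl(\frac1R+\frac{\sqrt{v_i}}{W}\Bigr)\Bigr\}.$$
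\end{itemize}

\begin{algorithm}[ht]
\caption{Random Scan Algorithm for RAI}\label{alg:scan}
\textbf{Input}: $c$, $r$, $\delta$ \qquad \textbf{Output}: $O_1,\dots,O_m$
\begin{algorithmic}[1]
\STATE Draw a uniformly random order $\omega$ of the arms; set every $O_i\leftarrow\emptyset$
\FOR{each requested cluster $i$}
\FOR{each arm $k$ in the order $\omega$, as long as $|O_i|<r_i$}
\FOR{$t=N,N/2,N/4,\dots$}
\STATE $\hat x\leftarrow\textsc{Rank}(k,t,v_i)$ and $J\leftarrow\mathbb Z\cap[\hat x-t,\hat x+t]$
\STATE If $J\subseteq B_i$, add $k$ to $O_i$ and go to the next arm
\STATE If $J\cap B_i=\emptyset$ or $t\le\tau_i$, go to the next arm
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties within a cluster could stall the rank estimator, so the scan alternates pull by pull with a safeguard. For $h=0,1,\dots$, the safeguard sorts all the $\hat\mu_j(h)$. Once consecutive empirical clusters are more than $2\epsilon_h$ apart, it returns the first $r_i$ arms of each in the order $\omega$. Whichever routine finishes first gives the output.

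\medskip\noindent{\bf Multilevel Rank Estimator}

Algorithm~\ref{alg:rank} counts the arms above $k$ separately for each level at which they separate from $k$. Arms that separate late are expensive to compare, but they are few, so a sparser poll counts them well enough. This is the multilevel Monte Carlo principle, which Giles and Haji-Ali \cite{GH} used for nested probability estimation. Here the population is finite, and each polling rate is chosen from the preceding poll.

\begin{algorithm}[ht]
\caption{$\textsc{Rank}(k,t,v)$}\label{alg:rank}
\begin{algorithmic}[1]
\STATE $\hat u_{-1}\leftarrow N$
\FOR{$h=0,1,2,\dots$}
\STATE $p_h\leftarrow\min\bigl\{1,\ 200(h+1)^4\Lambda_h\min\{v+t,\hat u_{h-1}\}/t^2\bigr\}$
\STATE Poll each arm $j\ne k$ independently with probability $p_h$
\STATE Compare each polled arm with $k$ up to level $h$
\STATE $\hat a_h\leftarrow p_h^{-1}\,\#\{\text{polled $j$ that separate at level $h$ with }\hat\mu_j(h)>\hat\mu_k(h)\}$
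\STATE $\hat u_h\leftarrow p_h^{-1}\,\#\{\text{polled $j$ not separated after level }h\}$
\STATE If $\hat u_h\le t/4$, return $1+\hat a_0+\dots+\hat a_h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:scan}, with its safeguard, is $\delta$-impartial. On every $\gamma$-spaced instance,
$$\E[T]\lesssim\ell^{\,7}(\Phi+\Psi),\qquad\text{where }\ell=\ln\bigl(2N(1+1/\gamma)\bigr).$$
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm does not know $\gamma$. Theorems~\ref{thm:lower} and~\ref{thm:upper} both concern the expected number of pulls at a fixed $\delta$, so the minimax sample complexity is $\tilde\Theta(\Phi+\Psi)$, where $\tilde\Theta$ hides powers of $\ell$. We have not optimized these powers.

\section{Case Studies}

We first compare impartial RAI with ordinary RAI and with identifying a whole cluster. Table~\ref{tab} does this for the top half. Its second row is \eqref{eq:half}, and its third is the case $r_1=c_1$ of our theorems. The first row is obtained by enlarging the tolerance in Algorithm~\ref{alg:scan}, as shown at the end of Appendix~\ref{app:upper}.

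\begin{table}[ht]
\centering
\caption{Expected pulls on $\gamma$-spaced instances with $c=(N/2,N/2)$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Task & $\gamma=1/N$ & $\gamma\ge\sqrt L$\\ \hline\hline
Any arm of the top half & $\mathrm{polylog}(N/\delta)$ & $\mathrm{polylog}(N/\delta)$\\ \hline
A uniform arm of the top half & $\tilde\Theta(\min\{1/\delta,NL\})$ & $\tilde\Theta(\min\{1/\delta,\sqrt{NL},N\})$\\ \hline
The whole top half & $\tilde\Theta(N^2L)$ & $\tilde\Theta(N)$\\ \hline
\end{tabular}
\end{table}

The cost rises quickly with the number of clusters. For one arm from each of $m$ equal clusters, $W\asymp m^2/\sqrt N$, so $\Phi\asymp\min\{m^4/\delta,\,m^2\sqrt{NL},\,N\}$. A stratified sample of only $N^{1/4}$ arms therefore needs $\tilde\Omega(N)$ pulls, however small the noise.

Next we examine a feature of Algorithm~\ref{alg:scan} that is useful in a public selection: its lottery can be drawn and published in advance.

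\begin{definition}
(Ticket Lottery): A \emph{ticket lottery} draws a random map $\phi$ before its first pull. For each partition $P$ into clusters, $\phi(P)$ is uniformly distributed over the correct answers for $P$. On every instance, the output equals $\phi$ of the true partition with probability at least $1-\delta$.
\end{definition}

Ticket lotteries are $\delta$-impartial, and they are replicable in the sense of \cite{ILPS} when $\phi$ is shared between runs. Algorithm~\ref{alg:scan} is one, so they are nearly minimax optimal. On individual instances they can be far from optimal.

For the next theorem all instances are Gaussian. The \emph{rate} on $\mu$ of a family of algorithms indexed by $\delta$ is $\limsup_{\delta\to0}\E[T]/L$, with the arms relabelled uniformly at random. Let $T^*(\mu)$ be the infimum of the rates of $\delta$-impartial families.

\begin{theorem}\label{thm:ticket}
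Let $c=(K,K)$ and $r=(1,0)$, with $K\ge2$.
\begin{enumerate}
\item[(a)] One family of ticket lotteries has rate at most $(2+8K/\ln K)\,T^*(\mu)$ on every instance $\mu$.
\item[(b)] Let $\mu_k=1+\sqrt{(K+1-k)/K}$ for $k\le K$, and $\mu_k=0$ for $k>K$. Then $T^*(\mu)\le34(1+\ln K)$, but every family of ticket lotteries has rate at least $K/32$ on $\mu$.
\end{enumerate}
\end{theorem}

Thus the worst-case price of drawing tickets in advance is $\Theta(K/\ln K)$. The proof, in Appendix~\ref{app:ticket}, shows that every rule for choosing a member of a $K$-set is sensitive, on average, to the replacement of at least half of the members.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax cost of making cluster representatives a stratified random sample. For the top half, we also found the instance-wise price of fixing the lottery in advance. Two questions remain open.
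\begin{enumerate}
\item Can the powers of $\ell$ between Theorems~\ref{thm:lower} and~\ref{thm:upper} be removed, and what replaces $\Phi+\Psi$ when a requested cluster holds almost all the arms?
\item What is the cost of impartiality on each individual instance at a fixed $\delta$? By Theorem~\ref{thm:ticket}, ticket lotteries cannot attain it in general.
\end{enumerate}

\appendix
\section{Proof of Theorems}

An arm is \emph{opened} at its first pull, and $N_j$ denotes the number of pulls of arm $j$. Each requested cluster satisfies $c_i\le v_i\le(N+c_i)/2$. It follows that
\begin{equation}\label{eq:facts}
v_i\le 3N/4,\qquad \rho_iv_i\ge1,\qquad \rho_i\ge2/N,\qquad R\le\min\{W,W^2\}.
\end{equation}

\begin{lemma}\label{lem:tools}
Let $f(x,y)=x\ln(x/(ey))$, which is jointly convex and homogeneous of degree one.
\begin{enumerate}
\item[(a)] The mean of $n$ rewards of arm $j$ differs from $\mu_j$ by $z$ or more with probability at most $2e^{-2nz^2}$.
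\item[(b)] If $X\sim\mathrm{Bin}(n,p)$, then $|X/p-n|\le\sqrt{2n\Lambda/p}+\Lambda/p$ with probability at least $1-2e^{-\Lambda}$.
\item[(c)] $\mathrm{KL}(P\|Q)\ge f(P(F),Q(F))$ for any event $F$. For the transcripts of an algorithm that stops almost surely on Gaussian instances $\mu$ and $\lambda$, the divergence is $\sum_j2\E_\mu[N_j](\mu_j-\lambda_j)^2$.
\item[(d)] If $p\ge100\delta$, $x\ge p/4$ and $y\le\delta$, then $f(x,y)\ge(p/12)\ln(p/\delta)$.
\item[(e)] Let $G$ be a set of requested clusters, and mark $\min\{t,c_i\}$ arms in each $i\in G$. A uniform correct answer contains a marked arm with probability at least $\frac12\min\{1,t\sum_{i\in G}\rho_i\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:tools}.}
Parts (a) and (b) are the Chernoff and Bernstein inequalities. Part (c) follows from data processing, the bound $(1-x)\ln(1-x)\ge-x$, and the usual divergence decomposition \cite{KCG}. Part (d) holds since $4e\le100^{2/3}$. In (e), the clusters are sampled independently, and cluster $i$ avoids its marked arms with probability at most $(1-\rho_i)^t\le e^{-t\rho_i}$. \qed

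\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $T_{\max}<\infty$. The theorem follows from Claims~\ref{cl:poll} and~\ref{cl:noise}.

\begin{claim}\label{cl:poll}
$T_{\max}\gtrsim\Phi/\ln^2N$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{cl:poll}.}
Under a random relabelling, an answer given without any pull is wrong with probability at least $1/2$. So $T_{\max}\ge1-2\delta$, and we may assume $N\ge16$.

Group the requested clusters by whether they are upper or lower, and by $\lfloor\log_2v_i\rfloor$. Let $G$ be the group contributing most to $W$. By symmetry, we may take its clusters to be upper. Put
$$v=\min_{i\in G}b_i,\qquad b=\max_{i\in G}b_i,\qquad R'=\sum_{i\in G}\rho_i,\qquad W'=R'\sqrt v.$$
Then $W'\gtrsim W/\ln N$, $vR'\ge1$ and $N-b\ge N/4$. Fix an integer $1\le t\le\lceil v/16\rceil$, so that $t\le\min\{v,N/8\}$. We show that if $p:=\min\{1,tR'\}\ge100\delta$, then
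\begin{equation}\label{eq:poll}
T_{\max}\gtrsim Np\,\min\Bigl\{1,\frac v{t^2}\ln\frac p\delta\Bigr\}.
\end{equation}

\emph{Two priors.} Let $A>N\gamma$. Under $P_0$ there are three kinds of means:
\begin{itemize}
\item $v-t$ \emph{high} means, independent and uniform on $[A,2A]$;
\item $b-v+t$ \emph{middle} means, equal to $\gamma,2\gamma,\dots,(b-v+t)\gamma$;
\item $N-b$ \emph{low} means, independent and uniform on $[-2A,-A]$.
\end{itemize}
They are assigned to the arms in uniformly random order. The prior $P_1$ is the same, with $t$ more high means and $t$ fewer low means. The rank of every middle value is thus larger by exactly $t$ under $P_1$.

Add the mean of each arm to the transcript when it is opened. Interrupt the algorithm as soon as it has opened at least $N/16$ arms or at least $v/2$ high arms. Let $q$ be the expected number of arms opened under $P_0$ in this run. The instance is $\gamma$-spaced with probability tending to one as $A\to\infty$, and at most $N$ arms can be opened. So $q\le T_{\max}+o(1)$, and it suffices to prove \eqref{eq:poll} for $q$.

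At each opening, $N'\ge N/2$ arms are still unopened. The new arm is therefore high with conditional $P_0$-probability at most $2v/N$. By Markov's inequality,
$$P_0(\text{interrupted})\le16q/N+4q/N=20q/N.$$
Under $P_1$, the unopened arms include at least $v/2$ high and $N/16$ low ones. The two conditional laws of the new mean differ only in that mass $t/N'$ moves between the high and low kinds. Bounding their divergence by the $\chi^2$ divergence gives at most
$$\frac{t^2}{N'}\Bigl(\frac2v+\frac{16}N\Bigr)\le\frac{36t^2}{Nv}.$$
Everything between openings has the same conditional law under both priors. By the chain rule, the divergence between the transcripts is at most $36qt^2/(Nv)$.

\emph{A distinguishing event.} Let $F$ be the event that the algorithm stops uninterrupted and, for some $i\in G$, $O_i$ contains an opened arm with a middle value whose $P_0$-rank lies in $(b_i-t,b_i]$. This event is determined by the transcript. Under $P_1$ it is an error, so $P_1(F)\le\delta$.

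Under $P_0$, all these ranks belong to middle values. By impartiality and Lemma~\ref{lem:tools}(e), with probability at least $p/2-\delta$ the full run puts an arm with such a rank in the corresponding $O_i$. If the algorithm stops uninterrupted with an unopened arm in $\bigcup_{i\in G}O_i$, the first such arm is low with conditional probability at least $3/16$. That would be an error, so this situation has probability at most $6\delta$. Hence
$$P_0(F)\ge p/2-7\delta-20q/N.$$
Either $q\ge Np/200$, or $P_0(F)\ge p/4$. In the second case Lemma~\ref{lem:tools}(c,d) gives $36qt^2/(Nv)\ge(p/12)\ln(p/\delta)$. This proves \eqref{eq:poll}.

\emph{Choice of $t$.} Take $t=\lceil\theta/16\rceil$ for some $\theta\in[1,v]$. Then $t\le\theta$ and $p\ge\min\{1,\theta R'\}/16$.

If $\delta\le N^{-2}$, choose $\theta=\min\{v,\sqrt{vL}\}$. Here $p\ge2/N\ge2\sqrt\delta\ge100\delta$ and $\ln(p/\delta)\ge L/2$. Since $vR'\ge1$, \eqref{eq:poll} gives $T_{\max}\gtrsim N\min\{1,W'\sqrt L\}$.

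If $\delta>N^{-2}$, choose $\theta=\max\{\sqrt v,1600\delta/R'\}$, which is at most $v$. Then $p\ge100\delta$, and \eqref{eq:poll} gives $T_{\max}\gtrsim N\min\{1,W',W'^2/\delta\}$. In this case $L\le2\ln N$.

In both cases the claim follows from $W'\gtrsim W/\ln N$. \qed

\begin{claim}\label{cl:noise}
$T_{\max}\gtrsim\Psi/\ln N$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{cl:noise}.}
We use swaps of pairs of arms under a random relabelling, an idea from \cite{SJR}. Assign the means $\gamma,2\gamma,\dots,N\gamma$ uniformly at random, and let $n_x$ be the expected number of pulls of the arm of rank $x$. By symmetry, assume that upper clusters contribute at least $R/2$ to $R$. List the requested upper clusters in order. Keep those in odd positions or those in even positions, so that the kept clusters have total sampling rate $R''\ge R/4$.

Let $t$ be a positive integer with $t\le\lceil c_i/2\rceil$ for all requested $i$. For each kept cluster $i$, form the rank pairs $(x,x+t)$ with $b_i-t<x\le b_i$. These ranks exist because $N-b_i\ge N/4\ge c_i/2$. The pairs are disjoint because a requested cluster lies between any two kept ones.

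Fix a set $G$ of kept clusters with $p:=\min\{1,t\sum_{i\in G}\rho_i\}\ge100\delta$, and order its pairs. A pair of cluster $i$ is \emph{hit} if either of its arms is in $O_i$. Let $\alpha_x$ be the probability that $(x,x+t)$ is the first pair hit and the arm of rank $x$ is in $O_i$. Define $\beta_x$ in the same way with the arm of rank $x+t$. The events defining the $\beta_x$ are disjoint errors, so $\sum_x\beta_x\le\delta$. Impartiality and Lemma~\ref{lem:tools}(e) give $\sum_x\alpha_x\ge p/2-\delta\ge p/4$.

Swapping the means at ranks $x$ and $x+t$ preserves the law of the labelling, and it preserves every pair as a set of arms. It turns the event defining $\alpha_x$ into the event defining $\beta_x$. Applying Lemma~\ref{lem:tools}(c) to each labelling and averaging,
$$2t^2\gamma^2(n_x+n_{x+t})\ge f(\alpha_x,\beta_x).$$
Since $f$ is subadditive, Lemma~\ref{lem:tools}(d) gives
\begin{equation}\label{eq:noise}
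\sum_{\text{pairs of }G}(n_x+n_{x+t})\ge\frac{p\ln(p/\delta)}{24\,t^2\gamma^2}.
\end{equation}

If $R''<100\delta$, let $G$ contain all kept clusters and take $t=\lceil100\delta/R''\rceil$. This is allowed, since $t\le800\delta/R\le800\delta c_i$ for every requested $i$. Then \eqref{eq:noise} gives $T_{\max}\gtrsim R^2/(\delta\gamma^2)$.

Otherwise take $t=1$. Partition the kept clusters greedily into sets whose total sampling rates lie in $[\min\{1,R''\},3]$, and add \eqref{eq:noise} over these sets. This gives $T_{\max}\gtrsim R\gamma^{-2}\ln(\min\{1,R''\}/\delta)$. The logarithm is at least $\max\{1,L-\ln N\}\ge L/(1+\ln N)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We define a good event, prove impartiality, and then count pulls on and off the good event.

Regard all rewards as drawn in advance. The reward table is \emph{good} if $|\hat\mu_j(h)-\mu_j|\le\epsilon_h$ for all $j$ and $h$. In a call of \textsc{Rank}, let $a_h$ and $u_h$ be the values that $\hat a_h$ and $\hat u_h$ would take with $p_h=1$, and put $u_{-1}=N-1$. A poll is \emph{accurate} if both estimates satisfy the bound of Lemma~\ref{lem:tools}(b) with $\Lambda=\Lambda_h$. Let $\psi$ be the event that the table is good and all polls are accurate. There are at most $N^2(\log_2N+3)\le2N^3$ calls, so
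\begin{equation}\label{eq:bad}
\P(\psi^c)\le(2N+8N^3)\sum_{h\ge0}e^{-\Lambda_h}\le\frac{\delta}{4N^6}.
\end{equation}

\begin{claim}\label{cl:rank}
Suppose the table is good, $t\le N$, and arm $k$ has rank $x\le v+4t$. As long as the polls of $\textsc{Rank}(k,t,v)$ are accurate, the following hold.
\begin{enumerate}
\item[(i)] If it continues past level $h$, then $u_h>t/10$ and $u_h/2\le\hat u_h\le3u_h$.
\item[(ii)] If it returns $\hat x$, then $|\hat x-x|\le t$.
\end{enumerate}
\end{claim}

\noindent\textbf{Proof of Claim~\ref{cl:rank}.}
On a good table, separated arms are ordered correctly. Hence
\begin{equation}\label{eq:sandwich}
a_0+\dots+a_h\le x-1\le a_0+\dots+a_h+u_h.
\end{equation}
We show by induction on $h$ that
\begin{equation}\label{eq:acc}
|\hat a_h-a_h|\le\frac t{4(h+1)^2},\qquad|\hat u_h-u_h|\le\frac{u_h}4+\frac t8.
\end{equation}
The second inequality implies (i) whenever $\hat u_h>t/4$.

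There is nothing to prove if $p_h=1$. Otherwise put $w=\min\{v+t,\hat u_{h-1}\}$. Then $w\ge t/4$, and $a_h\le\min\{v+4t,u_{h-1}\}\le4w$ by \eqref{eq:sandwich} and the induction hypothesis. Moreover,
$$\frac{\Lambda_h}{p_h}=\frac{t^2}{200(h+1)^4w}\le\frac t{50(h+1)^4}.$$
So the error of $\hat a_h$ is at most $(\frac15+\frac1{50})t/(h+1)^2$, and that of $\hat u_h$ is at most $u_h/4+3\Lambda_h/p_h$. This proves \eqref{eq:acc}.

On return, $\hat u_h\le t/4$ gives $u_h\le t/2$. By \eqref{eq:sandwich} and \eqref{eq:acc}, $|\hat x-x|\le\pi^2t/24+t/2\le t$. \qed

\begin{claim}\label{cl:fair}
With probability at least $1-\delta$, the output consists of the first $r_i$ members of each cluster $i$ in the order $\omega$. Hence the algorithm is a ticket lottery and is $\delta$-impartial.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{cl:fair}.}
Work on $\psi$, and fix a requested cluster $i$ and a candidate of rank $x$. Let $d\ge1$ be the distance from $x$ to $\mathbb Z\setminus B_i$ if $x\in B_i$, and to $B_i$ otherwise.

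If a call returns $\hat x$ with $|\hat x-x|\le t$, then $x\in J$, and $J$ can meet both $B_i$ and its complement only if $d\le2t$. The first call satisfies the hypothesis $x\le v_i+4t$ of Claim~\ref{cl:rank}. By induction, every later call with parameter $t$ has $d\le4t$, and so satisfies it too.

Consequently only members are accepted, and a member is dropped only if $d\le2\tau_i$. Call the members with $d\le2\tau_i$ \emph{unsafe}. There are none if $\tau_i=1/4$, and at most $4\tau_i$ otherwise. The probability that the intended output contains an unsafe arm is therefore at most
$$\sum_i\rho_i\,\frac\delta4\Bigl(\frac1R+\frac{\sqrt{v_i}}W\Bigr)=\frac\delta2.$$
If it contains none and the scan finishes, the scan returns the intended output. On a good table, the safeguard finishes and returns the intended output as well. The claim now follows from \eqref{eq:bad}. \qed

\medskip
From now on the instance is $\gamma$-spaced. The safeguard at most doubles the cost, so let $T$ count the pulls of the scan run alone. Let $H$ be the first level with $\epsilon_H<\gamma/4$, and put $\Lambda=\Lambda_H$. Minimality of $H$ gives $4^H\le1+64\Lambda/\gamma^2$. Since $\Lambda\le2^H\Lambda_0$, we get
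\begin{equation}\label{eq:H}
H+1\lesssim\ell+\ln L,\qquad \Lambda\lesssim L+\ell.
\end{equation}

\begin{claim}\label{cl:cost}
$\E[T\mathbf 1_\psi]\lesssim\ell^7(\Phi+\Psi)$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{cl:cost}.}
Fix a good table, and halt the scan after its first inaccurate poll. This does not change $T$ on $\psi$, and it lets us use Claim~\ref{cl:rank} for the parameters of every poll performed. We count openings and \emph{repeat pulls} (all other pulls) separately. Put $\kappa=(H+1)^5$.

\emph{One call.} An arm that is not separated from $k$ after level $h$ has mean within $4\epsilon_h$ of $\mu_k$. So $u_h\le8\epsilon_h/\gamma$, and no call goes beyond level $H$. By Claim~\ref{cl:rank}(i), every level $h\ge1$ that is entered satisfies
\begin{equation}\label{eq:level}
2^h\lesssim\frac{\sqrt\Lambda}{\gamma t},\qquad
p_h\lesssim\min\Bigl\{1,\frac{(H+1)^4\Lambda^{3/2}}{2^h\gamma t^2}\Bigr\}.
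\end{equation}
Level $0$ makes no repeat pulls. The conditional expected number at level $h\ge1$ is at most
$$4^h+p_h\sum_{g=1}^h4^gu_{g-1}\lesssim4^h+p_h2^h\sqrt\Lambda/\gamma.$$
Sum over $h$ using \eqref{eq:level} and $t\ge1/8$. In expectation, the call makes $\lesssim\gamma^{-2}\min\{\Lambda/t,\kappa\Lambda^2/t^2\}$ repeat pulls. By the definition of $p_h$ and $t\le N$, it makes $\lesssim\kappa\Lambda N(v_i+t)/t^2$ openings in expectation.

\emph{One candidate.} With $d$ as in Claim~\ref{cl:fair}, put $D=\max\{d,\tau_i\}$. Both $1/R$ and $\sqrt{v_i}/W$ are at most $c_i$, so $\tau_i\le\max\{1/4,\delta c_i/8\}$ and $D\le N$. Every call for this candidate has $t\ge D/4$. Sum over the halving values of $t$, and recall that at most $N$ arms can be opened. Conditionally on $\omega$, the candidate costs
$$\lesssim\gamma^{-2}\min\Bigl\{\frac\Lambda D,\frac{\kappa\Lambda^2}{D^2}\Bigr\}\ \text{ repeat pulls}
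\quad\text{and}\quad
\lesssim\kappa N\Bigl(\frac\Lambda D+\min\Bigl\{1,\frac{\Lambda v_i}{D^2}\Bigr\}\Bigr)\ \text{ openings}.$$

\emph{All candidates.} At least $c_i/2$ members of cluster $i$ are safe. An arm is examined for cluster $i$ only if fewer than $r_i$ safe members precede it in $\omega$, which has probability at most $2\rho_i$. Each value of $d$ belongs to at most four arms. Summing over arms,
$$\sum\frac1D\lesssim\ell,\qquad\sum\frac1{D^2}\lesssim\frac1{\tau_i},\qquad\sum\min\Bigl\{1,\frac{\Lambda v_i}{D^2}\Bigr\}\lesssim\sqrt{\Lambda v_i}.$$
It follows that
\begin{align}
\E[\text{repeat pulls}]&\lesssim\gamma^{-2}\min\Bigl\{\ell\Lambda R,\ \kappa\Lambda^2\sum_i\frac{\rho_i}{\tau_i}\Bigr\},\label{eq:rep}\\
\E[\text{openings}]&\lesssim\kappa N\Bigl(\ell\Lambda R+\min\Bigl\{W\sqrt\Lambda,\ \Lambda\sum_i\frac{\rho_iv_i}{\tau_i}\Bigr\}\Bigr).\label{eq:open}
\end{align}
By the choice of $\tau_i$, the two sums are at most $16R^2/\delta$ and $16W^2/\delta$ respectively.

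\emph{Case 1: $\delta\ge N^{-2}$.} By \eqref{eq:H}, $\Lambda\lesssim\ell$ and $\kappa\lesssim\ell^5$. So \eqref{eq:rep} is $\lesssim\ell^7\Psi$. By \eqref{eq:facts}, \eqref{eq:open} is $\lesssim\ell^7N\min\{W,W^2/\delta\}$. There are never more than $N$ openings, so their expected number is $\lesssim\ell^7\Phi$.

\emph{Case 2: $\delta<N^{-2}$.} Now $W^2/\delta\ge R/\delta\ge2\delta^{-1/2}\ge L$. Hence $\Psi=RL/\gamma^2$ and $\Phi=N\min\{1,W\sqrt L\}$. Since $\Lambda\lesssim\ell L$, \eqref{eq:rep} is $\lesssim\ell^2\Psi$. If $W\sqrt L\ge1$, there are at most $N=\Phi$ openings. Otherwise $L<W^{-2}\le N$, so $\kappa\lesssim\ell^5$, and $RL\le W^2L\le W\sqrt L$. Then \eqref{eq:open} is $\lesssim\ell^7\Phi$. \qed

\medskip
It remains to count the pulls off $\psi$. Let $h^*$ be the first level at which all empirical means are more than $2\epsilon_{h^*}$ apart. No call passes this level, so $T\le N4^{h^*}$. For $h\ge H$ we have $\epsilon_h<\gamma/4$, and Lemma~\ref{lem:tools}(a) with $z=\gamma/4$ gives
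$$\P(h^*>h)\le2N\exp(-2\cdot4^{h-H}\Lambda)\le\exp(-4^{h-H}).$$
Thus $\E[16^{h^*}]\lesssim16^H$. By Cauchy--Schwarz and \eqref{eq:bad},
\begin{equation}\label{eq:off}
\E[T\mathbf 1_{\psi^c}]\lesssim N^{-2}(1+\Lambda/\gamma^2).
\end{equation}
By \eqref{eq:facts}, $\Phi\ge1$ and $\Psi\ge L/(N\gamma)^2$, so this is $\lesssim\ell(\Phi+\Psi)$. Theorem~\ref{thm:upper} follows. \qed

\medskip
For the first row of Table~\ref{tab}, use $\tau_1=\max\{1/4,c_1/8\}$ instead. On $\psi$ only members are accepted, and at least half of the members are safe, so the algorithm is $\delta$-PC. The bounds \eqref{eq:rep}--\eqref{eq:off} remain valid, and they are $\mathrm{polylog}(N/\delta)$ when $\gamma\ge1/N$.

\subsection{Proof of Theorem~\ref{thm:ticket}}\label{app:ticket}

Index the arms so that $\mu_1\ge\dots\ge\mu_{2K}$, and let $S$ be the top cluster. A vector $n\ge0$ \emph{excludes} an instance $\lambda$ if $\sum_j2n_j(\mu_j-\lambda_j)^2\ge1$.

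We use the following theorem of Degenne and Koolen \cite{DK}. Consider a question with finitely many possible answers, exactly one of which is correct for each Gaussian instance. Then Track-and-Stop with C-tracking answers it with error probability at most $\delta$. As $\delta\to0$, its $\E_\mu[T]/L$ tends to the infimum of $\sum_jn_j$ over the vectors $n$ that exclude all instances with a different answer.

For $k\in S$, let $T_k$ be this infimum for the question whether $k$ is in the top cluster. Put $\bar T=\frac1K\sum_{k\in S}T_k$. We also use the elementary fact that
\begin{equation}\label{eq:pair}
\mu_k>\mu_j\ \text{ and }\ \lambda_j\ge\lambda_k\quad\Longrightarrow\quad2(\mu_k-\lambda_k)^2+2(\mu_j-\lambda_j)^2\ge(\mu_k-\mu_j)^2.
\end{equation}

\begin{lemma}\label{lem:bench}
$\bar T/2\le T^*(\mu)\le\bar T$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:bench}.}
For the lower bound, let $F$ be the event that $k\in S$ is returned, so $\P_\mu(F)\ge1/K-\delta$. Let $\lambda$ be an instance whose top cluster omits $k$, and put $I=\sum_j2N_j(\mu_j-\lambda_j)^2$. The likelihood ratios of $\lambda$ and of $2\mu-\lambda$ with respect to $\mu$ have product $e^{-2I}$. By Cauchy--Schwarz, $\E_\mu[e^{-I}\mathbf 1_F]\le\sqrt{\P_\lambda(F)}\le\sqrt\delta$. Jensen's inequality then gives $\E_\mu[I\mid F]\ge L/2+\ln\P_\mu(F)$. This holds for every such $\lambda$, so $\E_\mu[T\mid F]\ge(1/2-o(1))LT_k$. Multiply by $\P_\mu(F)$ and sum over $k$.

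For the upper bound we use the maximal coupling behind speculative sampling \cite{LKM}. Pull each arm $\lceil\sqrt L\rceil$ times, let $\hat S$ be the empirical top cluster, and draw $k$ uniformly from $\hat S$. Using fresh rewards, test whether $k\in S$ by Track-and-Stop with error $\delta/2$, and return $k$ if the answer is yes. Otherwise identify $S$ in the same way and return a uniform element of $S\setminus\hat S$.

With error-free tests this output would be exactly uniform on $S$, because $|\hat S\setminus S|=|S\setminus\hat S|$. So the algorithm is $\delta$-impartial. Each test has expected cost $O(L)$ on the fixed instance, and $\P(\hat S\ne S)\to0$. Hence its rate is $\bar T$. \qed

\medskip\noindent\textbf{Proof of part (a).}
For $k\le K$, put $s=K+1-k$ and $V_k=\sum_{j>K}(\mu_k-\mu_j)^{-2}$. Let $n$ exclude all instances whose top cluster omits $k$.

Raising any $s$ arms outside $S$ to $\mu_k$ gives a limit of such instances. So fewer than $s$ arms $j>K$ have $2n_j(\mu_k-\mu_j)^2<1/s$. Lowering $\mu_k$ to $\mu_{K+1}$ gives another such limit, so $2n_k(\mu_k-\mu_{K+1})^2\ge1$. Together these give $V_k/s\le2\sum_{j>K}n_j+2n_k$, and hence $V_k/s\le2T_k$. Both $V_k$ and $1/s$ are nondecreasing in $k$. With $\bar V=\frac1K\sum_kV_k$, Chebyshev's sum inequality gives
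\begin{equation}\label{eq:cheb}
2\bar T\ge\bar V\,\frac{\ln K}K.
\end{equation}

Now draw a uniform order $\omega$, and use Track-and-Stop to identify the first member $k$ of $S$ in this order. This is a ticket lottery. Let $Z$ be the set of arms preceding $k$. In an instance $\lambda$ with a different answer, either $k$ leaves the top cluster, or $\lambda_j\ge\lambda_{k'}$ for some $j\in Z$ and $k'\in S$. By \eqref{eq:pair}, the second possibility is excluded by adding $(\mu_{k'}-\mu_j)^{-2}$ to both $n_j$ and $n_{k'}$ for each such pair.

The arm $k$ is uniform on $S$, and each $j\notin S$ lies in $Z$ with probability $1/(K+1)$. So the rate is at most $\bar T+2\bar V$. Part (a) follows from \eqref{eq:cheb} and Lemma~\ref{lem:bench}. \qed

\medskip
For part (b), let $\phi$ select an element of every $K$-subset of the $2K$ arms. Write $X+j$ and $X-j$ for adding and removing an element. Call a $(K-1)$-set $X$ \emph{stable} if $\phi(X+j)$ is the same for all $j\notin X$.

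\begin{lemma}\label{lem:stable}
For every $\phi$, at least half of the $(K-1)$-sets are unstable.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:stable}.}
Let $X$ be stable with common value $a$. Then $a\in X$. For $j\notin X$, the set $X'=X-a+j$ is unstable, since $\phi(X'+a)=a\notin X'$.

The map $(X,j)\mapsto(X',j)$ is injective. Indeed, $(X',j)$ determines $Y=X-a$. If $Y+a$ and $Y+a'$ were stable with values $a\ne a'$, then $\phi(Y+a+a')$ would equal both. Counting pairs gives $(K+1)\,\#\text{stable}\le(K-1)\,\#\text{unstable}$. \qed

\medskip\noindent\textbf{Proof of part (b).}
We first bound $T_k$. Put $s=K+1-k$, $\sigma=\lfloor s/2\rfloor+1$ and $g=\frac14\sqrt{s/K}$. Let $J$ consist of the lowest $K+\sigma-1$ arms. Each $j\in J$ has $\mu_k-\mu_j\ge g$. Set
$$n_k=g^{-2},\qquad n_j=\frac1{\sigma(\mu_k-\mu_j)^2}\quad(j\in J).$$
If the top cluster of $\lambda$ omits $k$, then at least $\sigma$ arms of $J$ have $\lambda_j\ge\lambda_k$. Divide \eqref{eq:pair} by $\sigma(\mu_k-\mu_j)^2$ and sum over $\sigma$ of them. This shows that $n$ excludes $\lambda$. Hence $T_k\le2g^{-2}+K/\sigma\le34K/s$, and Lemma~\ref{lem:bench} gives $T^*(\mu)\le34(1+\ln K)$.

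Now take a ticket lottery, a relabelling of $\mu$ with top cluster $S$, and $k\in S$. We may assume $\E_\mu[T]<\infty$. For $j\notin S$ and $\xi\in(0,1)$, obtain $\lambda^j$ by giving arm $k$ mean $0$ and arm $j$ mean $\xi$. Its top cluster is $S-k+j$.

By Markov's inequality, outside a set of maps $\phi$ of probability at most $(K+1)\sqrt\delta$, the conditional probability of departing from $\phi$ is at most $\sqrt\delta$ on $\mu$ and on every $\lambda^j$. Fix such a $\phi$ for which $S-k$ is unstable. Then $\phi(S-k+j)\ne\phi(S)$ for some $j\notin S$. Apply Lemma~\ref{lem:tools}(c), conditionally on $\phi$, to the event that $\phi(S)$ is returned within $z$ pulls, and let $z\to\infty$. Since $\mu_k\le2$,
$$8\,\E_\mu[N_k\mid\phi]+2\xi^2\,\E_\mu[T\mid\phi]\ge f(1-\sqrt\delta,\sqrt\delta).$$
Average over $\phi$ and let $\xi\to0$ to get
$$8\,\E_\mu[N_k]\ge f(1-\sqrt\delta,\sqrt\delta)\,\bigl(\P(S-k\text{ is unstable})-(K+1)\sqrt\delta\bigr).$$
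Finally, sum over $k\in S$ and average over relabellings. For a uniform $k\in S$, the set $S-k$ is a uniform $(K-1)$-set, so Lemma~\ref{lem:stable} applies. As $f(1-\sqrt\delta,\sqrt\delta)/L\to1/2$, the rate is at least $K/32$. \qed

\end{document}
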